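\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}

\title{Minimal $\cL^p$-Probability Densities\\ with Many Prescribed Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the least $\cL^p$-norm, $1<p\le\infty$, of a probability density on the $n$-dimensional unit hypercube with prescribed marginals. Under moment conditions on the logarithms of the marginals, their entropy and varentropy determine this norm up to factors that do not depend on $n$. Under a further non-lattice condition, we identify the exact constant and the minimiser as $n\to\infty$. For identical marginals in $\cL^p$, the asymptotic value is found without any other assumption. For $p=\infty$, the same conditions yield an asymptotically sharp, high-dimensional counterpart of Lorentz's theorem on sets with prescribed cross-sections. The asymptotic solution extends to Markov weights with transition factors bounded above and below, under a quantitative non-lattice condition.
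\end{abstract}

\section{Introduction}

This paper determines how flat a probability density on $[0,1]^n$ can be, when its one-dimensional marginals $g_1,\dots,g_n$ are given and $n$ is large. Let $1<p\le\infty$, let $q$ be the conjugate exponent, and denote by $m_p$ the least $\cL^p$-norm of such a density. The answer involves the negative entropy and the varentropy of the marginals,
\[
H:=\sum_{i=1}^n\int g_i\log g_i,\qquad
V:=\sum_{i=1}^n\Big(\int g_i\log^2 g_i-\Big(\int g_i\log g_i\Big)^2\Big),\qquad
N:=e^H\sqrt{2\pi V}.
\]
Under the moment conditions \eqref{R1}--\eqref{R2} below, which hold for instance if $\|g_i\|_p\le K$ and $V\ge n/K$, we prove that $m_p^q$ is comparable to $e^H\sqrt{1+V}$, uniformly in $n$. If a non-lattice condition holds as well, then, as $n\to\infty$,
\begin{equation}\label{main}
m_p^q\sim c_q\,N,\qquad\text{where}\quad c_q:=\frac{(q/e)^q}{\Gamma(q+1)},
\end{equation}
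and the $\cL^1$-distance between the minimiser and the explicit function
\begin{equation}\label{gbar}
\overline g(\xi):=\frac{N}{e^q\,\Gamma(q)}\Big(\sum_{i=1}^n\log g_i(\xi_i)-H+q\Big)_+^{q-1}
\end{equation}
tends to zero. (Here $x_+^0:=\one_{\{x>0\}}$.) For identical marginals, all that is required is that $g_1\in\cL^p$ and that the values of $\log g_1$ are not confined to an arithmetic progression. The excluded cases are solved separately.

Formula \eqref{main} should be compared with the results of Guasoni, Mayerhofer and Zhao \cite{GMZ}, who minimise over functions of either sign. They characterise the minimiser by $n$ nonlinear integral equations, which they solve explicitly for $p=2$, obtaining for functions of unit integral the sharp bound
\begin{equation}\label{signed}
\int g^2\ge\sum_{i=1}^n\int g_i^2-(n-1).
\end{equation}
Mayerhofer \cite{M} treats weighted spaces. In the motivating problem of option portfolio selection \cite{GM}, however, $g$ is a pricing density, and absence of arbitrage requires it to be nonnegative. This requirement changes the answer completely: for identical non-uniform marginals, \eqref{signed} grows linearly in $n$, while \eqref{main} grows exponentially. It also makes an explicit asymptotic solution available for every $p$.

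For $p=\infty$, the problem is a classical one: how large can a set be, if its normalised cross-section functions are $g_1,\dots,g_n$? In the plane, Lorentz \cite{L} gave a complete criterion. In higher dimensions, duality yields criteria that range over all additive test functions; see \cite{K,GKRS}, and \cite{CG} for other integrability constraints. A simple exact criterion is not to be expected, because a discrete version of the problem is \#P-hard even for two-valued data \cite{GNR}. Under the conditions above, we show that the largest volume is asymptotic to $e/N$. More generally, at the volume scale $1/N$, a single inequality decides, apart from its case of equality, which bounded and compactly supported profiles of values a density with the given marginals can have.

The closest asymptotic result known to us is due to Bunte and Lapidoth \cite{BL}. They show that, under a cost constraint on each coordinate, the maximal R\'enyi entropy rate of order greater than one equals the maximal Shannon entropy rate. This is the counterpart of the factor $e^H$ in \eqref{main}. Bertrand \cite{B} maximises R\'enyi entropy for two marginals on finite sets. Our lower bound combines H\"older's inequality with a local limit theorem, in the tradition of Bahadur and Ranga Rao \cite{BR}, and the constant $1/c_q$ also appears in Pinelis's tail comparison inequalities \cite{P}. The main contribution is the matching upper bound. It requires a density that keeps a sum of $n$ terms essentially in a bounded interval, has \emph{exactly} the prescribed marginals, and is nearly as flat as if only one constraint were present. This construction is related to joint mixability \cite{WW}, where no bound on the density is sought, and to rejective sampling \cite{H}, where the variables are binary.

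Section \ref{sec2} begins with a heuristic derivation of \eqref{main}, develops the construction, and proves the main result, Theorem \ref{thmain}. It then turns to sets and profiles (Theorem \ref{thprofile}) and to Markov weights (Theorem \ref{thmarkov}). Section \ref{sec3} works out an example, and Section \ref{sec4} derives a one-fund theorem for option portfolios.

\section{$\cL^p$-bounds for densities}\label{sec2}

Let $g_1,\dots,g_n\in\cL^p([0,1])$ be probability densities. As in \cite{GMZ}, $\xi_i^c$ denotes the vector $\xi$ without its $i$-th coordinate. Put
\[
\cM:=\Big\{g\ge0\ \Big|\ \int g(\xi)\,d\xi_i^c=g_i(\xi_i),\ 1\le i\le n\Big\},\qquad m_p:=\min_{g\in\cM}\|g\|_p .
\]
The set $\cM$ contains the product density, and the minimum exists by weak (for $p=\infty$, weak$^*$) compactness.

Let $X_1,\dots,X_n$ be independent with densities $g_1,\dots,g_n$, and set
\[
Y_i:=\log g_i(X_i)-\E\log g_i(X_i),\qquad S:=\sum_i Y_i,\qquad \sigma^2:=\E S^2=V.
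\]
We also regard $S$ as the function $\sum_i\log g_i(\xi_i)-H$ on the hypercube. Every $g\in\cM$ vanishes almost everywhere on the zero set of $\prod_i g_i=e^{H+S}$. Hence $g=he^{H+S}$, where $h$ is \emph{admissible}, in that $h\ge0$ and $\E[h|X_i]=1$ for all $i$. Moreover,
\begin{equation}\label{bracket}
\|g\|_p=e^{H/q}[h],\qquad\text{where}\quad [h]:=\|he^{S/q}\|_{\cL^p(\P)}.
\end{equation}

These notions make sense for any \emph{system}, by which we mean finitely many independent random elements $X_i$, together with centred real functions $Y_i$ of $X_i$. Denote by $\mu$ the infimum of $[h]$ over admissible $h$, so that $m_p^q=e^H\mu^q$ for the system above. A system is \emph{$B$-regular}, where $B\ge1$, if
\begin{gather}
\sum_i\E Y_i^4\le B\sigma^2,\label{R1}\\
\sum_i\E\big[e^{(p-1)(Y_i-B-B\sigma)};\,Y_i>1\big]\le1.\label{R2}
\end{gather}
For $p=\infty$, condition \eqref{R2} is replaced by $Y_i\le B+B\sigma$ for all $i$. A sequence of systems is \emph{aperiodic} if
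\[
D(\theta):=\sum_i\big(1-|\E e^{\ii\theta Y_i}|^2\big)\to\infty
\quad\text{uniformly on compact subsets of }(0,\infty).
\]
This forces $\sigma\to\infty$, because $D(1)\le\sigma^2$. Marginals are called regular or aperiodic if their systems are. Along a sequence, all marginals may change with $n$, while $B$ and $p$ stay fixed.

Marginals are $B$-regular, with $B$ depending only on $K$ and $p$, in each of two cases. The first is $\|g_i\|_p\le K$ and $V\ge n/K$, as then $\E Y_i^4$ and $\E e^{(p-1)Y_i}$ (for $p=\infty$, $\sup Y_i$) are bounded. The second is $|\log g_i|\le K$ on $\{g_i>0\}$, with no restriction on $V$, by Chebyshev's inequality.

Unless stated otherwise, $C$ denotes constants that depend only on $B$ and $p$.

\subsection{Heuristic Derivation}

An admissible $h$ satisfies $\E h=1$ and $\E[hS]=0$. Suppose that these were the only constraints. Near the origin, the law of $S$ resembles Lebesgue measure divided by $\sqrt{2\pi}\sigma$. Thus $h=\sqrt{2\pi}\sigma f(S)$ is feasible when $f$ is a probability density with mean zero, and
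\[
[h]^q\approx\sqrt{2\pi}\sigma\,\|f(s)e^{s/q}\|_{\cL^p(\R)}^q .
\]
By H\"older's inequality, the best choice is the centred Gamma density
\[
f_q(s):=\frac{(s+q)_+^{q-1}e^{-s-q}}{\Gamma(q)},
\]
for which direct computation gives
\begin{equation}\label{constants}
\|f_q(s)e^{s/q}\|_{\cL^p(\R)}^q=c_q,\qquad \int_\R(s+q)_+^qe^{-s}ds=\frac{q^q}{c_q}.
\end{equation}
This suggests \eqref{main} and \eqref{gbar}.

The candidate has the wrong marginals. The additive correction behind \eqref{signed} does not help: it need not preserve positivity, and it spreads over large values of $S$, which the norm $[\,\cdot\,]$ penalises exponentially. What is needed is a nonnegative correction that lives in a slab $\{|S|\le C\}$.

\subsection{Correcting the marginals}

An \emph{array} is a family $u=(u_j)$, in which $u_j$ is a bounded, centred, possibly complex function of $X_j$. Put
\[
\|u\|:=\max\Big\{\Big(\sum_j\E|u_j|^2\Big)^{1/2},\ \max_j\|u_j\|_\infty\Big\},\quad
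\langle u,Y\rangle:=\sum_j\E[u_jY_j],\quad
\|u\|_*:=\|u\|+|\langle u,Y\rangle|.
\]
The marginals of a bounded random variable $h$ are recorded by the array
\[
\Pi h:=\big(\E[h|X_j]-\E h\big)_j,\qquad\text{which satisfies}\quad\langle\Pi h,Y\rangle=\E[hS].
\]

For real functions $z_j$ of $X_j$, let $\widetilde z_j$ be the difference of two independent copies of $z_j$, and set
\[
D[z]:=\sum_j\big(1-|\E e^{\ii z_j}|^2\big)=\frac12\sum_j\E\big|e^{\ii\widetilde z_j}-1\big|^2 .
\]
The second expression shows that
\begin{equation}\label{subadd}
D[z\pm z']\le2D[z]+2D[z'],\qquad D[z]\le\sum_j\E z_j^2 .
\end{equation}
Finally, for $f\in C_c^\infty(\R)$, put $\widehat f(\theta):=\int f(s)e^{-\ii\theta s}ds$ and
\[
\omega(f):=\sigma\int_{|\theta|>\theta_0}|\widehat f(\theta)|e^{-D(\theta)/8}d\theta,\qquad\theta_0:=B^{-1/2}.
\]
The first lemma collects estimates of a familiar type, cf.\ \cite{E}.

\begin{lemma}\label{lem1}
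Assume \eqref{R1}. Then $D(\theta)\ge\theta^2\sigma^2/2$ for $|\theta|\le\theta_0$, and
\begin{equation}\label{conc}
\omega(f)\le C\sup_\theta\theta^2|\widehat f(\theta)|,\qquad \sup_s\P(s\le S\le s+1)\le C/\sigma .
\end{equation}
Along an aperiodic sequence, $\omega(f)\to0$ for every $f\in C_c^\infty(\R)$.
\end{lemma}

\begin{proof}
As $1-\cos x\ge x^2/2-x^4/24$ and $\E\widetilde Y_j^4\le8\E Y_j^4$, we have $D(\theta)\ge\theta^2\sigma^2(1-B\theta^2/3)$, which gives the first claim. Let $J$ be a closed interval of length $\theta_0$, and let $\theta_J$ minimise $D$ on $J$. For $\theta\in J$, \eqref{subadd} yields $4D(\theta)\ge D(\theta-\theta_J)\ge(\theta-\theta_J)^2\sigma^2/2$. Therefore
\begin{equation}\label{interval}
\sigma\int_Je^{-D(\theta)/8}d\theta\le Ce^{-D(\theta_J)/16}.
\end{equation}
Summing over adjacent intervals proves both statements about $\omega$. For the concentration bound, apply Fourier inversion to the translates of a fixed $f\in C_c^\infty(\R)$ with $f\ge\one_{[0,1]}$, and use \eqref{interval} together with $|\E e^{\ii\theta S}|\le e^{-D(\theta)/2}$.
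\end{proof}

The next lemma states that localising to a slab hardly changes the response of the marginals to a small additive perturbation.

\begin{lemma}\label{lem2}
Assume \eqref{R1}, and that $\max(1,|Y_j|)\le\tau\sigma$ for all $j$, where $\tau\le1$. Let $f$ be a smooth probability density supported in $[-R,R]$, $R\ge1$, and put $F:=\sqrt{2\pi}\sigma f(S)$. If $u$ is a real array with $\|u\|_*\le1$, $U:=\sum_ju_j$ and $0\le\eta\le1$, then
\[
\|\Pi(Fe^{\ii\eta U})-\ii\eta u\|+|\E[Fe^{\ii\eta U}]-1|\le C\big((\eta^2+\tau)^{3/4}+R\tau+\omega(f)\big).
\]
\end{lemma}

\begin{proof}
For $t\in\R$, put $z_j:=tY_j/\sigma+\eta u_j$, $Z:=\sum_jz_j$ and $\varphi_j:=\E e^{\ii z_j}$. Fourier inversion and independence give
\begin{equation}\label{inversion}
Fe^{\ii\eta U}=\frac1{\sqrt{2\pi}}\int\widehat f(t/\sigma)e^{\ii Z}dt,\qquad
(\Pi e^{\ii Z})_j=(e^{\ii z_j}-\varphi_j)\prod_{k\ne j}\varphi_k .
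\end{equation}
Each product is at most $e^{(1-D[z])/2}$ in modulus, while the array $(e^{\ii z_j}-\varphi_j)_j$ has norm at most $\max(2,D[z]^{1/2})$. By \eqref{subadd}, $D[z]\ge D(t/\sigma)/2-1$. Hence
\begin{equation}\label{decay}
\|\Pi e^{\ii Z}\|+|\E e^{\ii Z}|\le Ce^{-D[z]/4}\le Ce^{-D(t/\sigma)/8},
\end{equation}
and the range $|t|>\theta_0\sigma$ contributes at most $C\omega(f)$.

On the range $|t|\le\theta_0\sigma$, consider
\[
\Delta(t):=\|\Pi e^{\ii Z}-\ii e^{-t^2/2}z\|+|\E e^{\ii Z}-e^{-t^2/2}| .
\]
As $\|z\|\le|t|+1$, \eqref{decay} and Lemma \ref{lem1} imply $\Delta(t)\le Ce^{-t^2/16}$. For a second bound, put $\delta:=\eta^2+\tau$ and note that, for $m=3,4$,
\[
\sum_j\E|z_j|^m\le8(|t|^m\tau^{m-2}+\eta^m),\quad
\Big|\sum_j\E z_j^2-t^2\Big|\le2|t|\tau+\eta^2,\quad
\|z_j\|_\infty^2\le2(t^2\tau^2+\eta^2).
\]
The middle estimate uses $|\langle u,Y\rangle|\le1$. By Taylor's formula, $|\varphi_j-e^{-\E z_j^2/2}|\le\E|z_j|^3+\E z_j^4$. Thus $\prod_k\varphi_k$ and every $\prod_{k\ne j}\varphi_k$ lie within $C(1+|t|)^4\delta$ of $e^{-t^2/2}$. Furthermore, $e^{\ii z_j}-\varphi_j-\ii z_j$ is obtained by centring a function that is bounded by $z_j^2/2$, so this array has norm at most $C(1+|t|)^2\delta$. It follows that $\Delta(t)\le C(1+|t|)^5\delta$. A weighted geometric mean of the two bounds gives
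\[
\int_{|t|\le\theta_0\sigma}\Delta(t)\,dt\le C\delta^{3/4}.
\]

It remains to integrate the main terms $\ii e^{-t^2/2}z$ and $e^{-t^2/2}$ against $\widehat f(t/\sigma)/\sqrt{2\pi}$. Since $|\widehat f(t/\sigma)-1|\le R|t|\tau$, replacing $\widehat f$ by $1$ and extending the range to $\R$ costs at most $CR\tau$. The term $tY/\sigma$ is odd in $t$, so the resulting integrals are $\ii\eta u$ and $1$.
\end{proof}

An iteration, as in the proof of the open mapping theorem, turns this approximate statement into an exact one.

\begin{proposition}\label{prop1}
There are $\tau_0>0$ and $C$, depending only on $B$, with the following property. Assume \eqref{R1} and $\max(1,|Y_j|)\le\tau_0\sigma$ for all $j$. Then for every real array $u$ there exists $h$ such that
\[
\Pi h=u,\qquad 0\le h\le C\|u\|_*\,\sigma\one_{\{|S|\le C\}},\qquad\E h\le C\|u\|_* .
\]
\end{proposition}

\begin{proof}
Fix a smooth probability density $\chi$ supported in $[-1,1]$. For a small $\eta>0$, put
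\[
R:=1/\eta,\qquad\tau_0:=\eta^3,\qquad f_0(s):=\chi(s/R)/R,\qquad f_\pm(s):=f_0(s\mp2R).
\]
Let $F_0,F_\pm$ be the corresponding random variables of Lemma \ref{lem2}. By \eqref{conc}, $\omega\le C\eta^2$ for all three densities, so the error in that lemma is at most $C\eta^{3/2}$. In particular (take $u=0$), for small $\eta$ each of $F=F_0,F_\pm$ satisfies
\begin{equation}\label{F0}
\|\Pi F\|\le C\eta^{3/2},\qquad 1/2\le\E F\le2 .
\end{equation}

Let $\|u\|_*\le1$, and consider the nonnegative function
\[
h_0:=\eta^{-1}F_0\,(1+\sin\eta U).
\]
Taking imaginary parts in Lemma \ref{lem2} gives $\|\Pi h_0-u\|\le C\eta^{1/2}$. The number $\beta:=\langle u,Y\rangle-\E[h_0S]$ satisfies $|\beta|\le5R/\eta$, while $\pm\E[F_\pm S]\ge R/2$. Hence $\beta=\lambda\E[F_\pm S]$ for one choice of the sign and some $\lambda\in[0,10/\eta]$. For $h_1:=h_0+\lambda F_\pm$, we obtain
\[
\langle u-\Pi h_1,Y\rangle=0,\qquad\|u-\Pi h_1\|_*\le C\eta^{1/2}.
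\]
Now fix $\eta$, depending only on $B$, so that the last bound is at most $1/2$. Then $0\le h_1\le C\sigma\one_{\{|S|\le3R\}}$.

Apply the same step, rescaled, to the residual $u-\Pi h_1$, and continue. The resulting nonnegative functions decrease geometrically in size, and their sum $h$ satisfies $\Pi h=u$ and the pointwise bound. The bound on $\E h$ follows from \eqref{conc}.
\end{proof}

We can now construct admissible functions, allowing the $Y_j$ to be unbounded.

\begin{proposition}\label{prop2}
Consider a sequence of $B$-regular systems with $\sigma\to\infty$.
\begin{enumerate}
\item[(i)] $\limsup\mu^q/\sigma\le C$.
\item[(ii)] If the sequence is aperiodic, then for every almost everywhere continuous $\psi$ with $|\psi(s)|=O(e^{-|s|/2})$ on $\R$,
\begin{equation}\label{llt}
\sqrt{2\pi}\sigma\,\E\psi(S)\to\int_\R\psi(s)\,ds .
\end{equation}
\item[(iii)] If the sequence is aperiodic and $f\in C_c^\infty(\R)$ is a probability density with mean zero, there are admissible $h$ such that
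\[
\big[\big(h-\sqrt{2\pi}\sigma f(S)\big)_+\big]=o(\sigma^{1/q}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Truncation.} Put $T:=\sigma^{4/5}$, $A_j:=\{|Y_j|\le T\}$, $\ve_j:=\P(A_j^c)$ and $\ve:=\sum_j\ve_j$. By \eqref{R1}, $\sum_j\E[|Y_j|^m;A_j^c]\le B\sigma^2T^{m-4}$ for $m=0,1,2$. In particular, $\ve\sigma\to0$.

Under $\P':=\P(\,\cdot\,|\bigcap_jA_j)$, the $X_j$ are independent. The variables $Y_j':=Y_j-\E'Y_j$ form a system, whose objects are marked by primes. The preceding bounds give
\[
S'=S+o(1),\qquad\sigma'\sim\sigma,\qquad|Y_j'|\le2T,\qquad|D'-D|\le4\ve,
\]
where $S'-S$ is a constant. Eventually, \eqref{R1} holds for this system with $17B$ in place of $B$. Thus Lemma \ref{lem2} applies to it with $\tau\to0$, and so does Proposition \ref{prop1}.

In the aperiodic case, Lemma \ref{lem2} with $u=0$ and $\eta=0$ proves \eqref{llt} for the truncated system and $\psi\in C_c^\infty(\R)$. This transfers to the original system, because $S'-S\to0$ and $|\E\psi(S)-\E'\psi(S)|\le2\ve\|\psi\|_\infty=o(1/\sigma)$. Approximation from above and below, together with \eqref{conc}, gives (ii).

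\emph{The bulk.} Put $F:=\sqrt{2\pi}\sigma'f(S')$, where for (i) we take as $f$ the density $f_0$ from the proof of Proposition \ref{prop1}. In case (i), \eqref{F0} gives $\|\Pi'F\|_*\le C$ and $\E'F\ge1/2$. In case (iii), Lemma \ref{lem2} gives $\|\Pi'F\|\to0$ and $\E'F\to1$. As also $\E'[FS']\to\int sf(s)\,ds=0$, we then have $\|\Pi'F\|_*\to0$. In both cases, let $h_1$ be the solution of $\Pi'h_1=-\Pi'F$ from Proposition \ref{prop1}, and put
\[
h^\circ:=\frac{F+h_1}{\E'[F+h_1]},\qquad\text{so that}\quad\E'[h^\circ|X_j]=1\ \text{ for all }j.
\]

\emph{The tails.} A large value of $Y_i$ will be offset by the other coordinates. Let
\[
G_i:=\Big\{\sum_{j\ne i}Y_j\le-2B\sigma\Big\},\qquad v_i:=\one_{G_i}/\P'(G_i).
\]
By the central limit theorem, eventually $\P'(G_i)\ge\P'(S\le-2B\sigma-T)\ge1/C$ for all $i$. Thus $v_i\le C$, and Bessel's inequality gives $\|\Pi'v_i\|\le C$. By the Cauchy--Schwarz inequality, $\|\Pi'v_i\|_*\le C\sigma$. The array $u:=-\sum_i\ve_i\Pi'v_i$ therefore satisfies $\|u\|_*\le C\ve\sigma\to0$.

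Let $h_2$ be the solution of $\Pi'h_2=u$ from Proposition \ref{prop1}, put $\lambda:=1-\ve-\E'h_2$, which tends to $1$, and define
\[
h:=h_{\rm b}+h_{\rm t},\qquad
h_{\rm b}:=(\lambda h^\circ+h_2)\prod_j\frac{\one_{A_j}}{1-\ve_j},\qquad
h_{\rm t}:=\sum_i\one_{A_i^c}\,v_i\prod_{j\ne i}\frac{\one_{A_j}}{1-\ve_j}.
\]
On $A_j^c$, we have $\E[h|X_j]=\E'v_j=1$. On $A_j$, since $(\Pi'v_j)_j=0$,
\[
(1-\ve_j)\,\E[h|X_j]=\lambda+\E'h_2+u_j+\sum_{i\ne j}\ve_i\big(1+(\Pi'v_i)_j\big)=1-\ve_j .
\]
Hence $h$ is admissible.

\emph{The norm.} The summands of $h_{\rm t}$ are bounded by $C$ and have disjoint supports. On the support of the $i$-th one, $S\le Y_i-2B\sigma$. For $p<\infty$, \eqref{R2} therefore gives
\[
[h_{\rm t}]^p\le C\sum_i\E\big[e^{(p-1)(Y_i-2B\sigma)};A_i^c\big]\le C\big(\ve+e^{(p-1)B(1-\sigma)}\big)\to0 .
\]
For $p=\infty$, similarly, $[h_{\rm t}]\le Ce^{B(1-\sigma)}\to0$. In case (i), $h_{\rm b}\le C\sigma\one_{\{|S|\le C\}}$. In case (iii),
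\[
h_{\rm b}\le\sqrt{2\pi}\sigma f(S)+o(\sigma)\one_{\{|S|\le L\}}
\]
for a constant $L$ that depends on $f$ and $B$. As $[\sigma\one_{\{|S|\le L\}}]=O(\sigma^{1/q})$ by \eqref{conc}, both claims follow.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thmain}
Let $1<p\le\infty$ and $B\ge1$.
\begin{enumerate}
\item[(i)] There is $C=C(B,p)$ such that, for every $n$ and all $B$-regular marginals,
\[
C^{-1}e^H\sqrt{1+V}\le m_p^q\le Ce^H\sqrt{1+V}.
\]
\item[(ii)] Along any aperiodic sequence of $B$-regular marginals,
\[
m_p^q\sim\frac{(q/e)^q}{\Gamma(q+1)}\,e^H\sqrt{2\pi V}.
\]
\item[(iii)] Along such a sequence, if $g\in\cM$ and $\|g\|_p\sim m_p$, then $\|g-\overline g\|_1\to0$, with $\overline g$ as in \eqref{gbar}. In particular, the law of $S+q$ under $g$ converges weakly to the Gamma law with shape $q$ and scale $1$. If $p<\infty$, then also $\|g-\overline g\|_p=o(m_p)$.
\end{enumerate}
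Parts (i) and (ii) hold for arbitrary systems, with $\mu^q$ in place of $e^{-H}m_p^q$.
\end{theorem}

\begin{proof}
If $h$ is admissible, then $\E[h|Y_i|]=\E|Y_i|<\infty$ and $\E[hS]=0$. For $a>0$, H\"older's inequality gives
\begin{equation}\label{holder}
a\le\E[h(S+a)_+]\le[h]\,\big(\E[(S+a)_+^qe^{-S}]\big)^{1/q}.
\end{equation}

(i) For $a=q$, the last expectation is at most $q^q$, and at most $C/\sigma$ by \eqref{conc}. This proves the lower bound. Proposition \ref{prop2}(i) holds for every sequence, with the same constant. Hence there is $\sigma_0=\sigma_0(B,p)$ such that $\mu^q\le C\sigma$ for all $B$-regular systems with $\sigma\ge\sigma_0$. If $\sigma<\sigma_0$, enlarge the system by $l:=\lceil\sigma_0^2\rceil$ independent symmetric signs, which preserves $B$-regularity. If $\widetilde h$ is admissible for the enlarged system, then $h:=\E[\widetilde h|X_1,\dots,X_n]$ is admissible for the original one, and $[h]\le e^{l/q}[\widetilde h]$ by Jensen's inequality. Thus $\mu^q\le C$ in this case.

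(ii) Equations \eqref{holder}, \eqref{llt} and \eqref{constants} give $\liminf\mu^q/(\sqrt{2\pi}\sigma)\ge c_q$. Conversely, by Proposition \ref{prop2}(ii) and (iii),
\[
\limsup\frac{\mu^q}{\sqrt{2\pi}\sigma}\le\|f(s)e^{s/q}\|_{\cL^p(\R)}^q
\]
for every probability density $f\in C_c^\infty(\R)$ with mean zero. Approximate $f_q$ from below by smooth functions of compact support, and then normalise and recentre them. The normalising factors tend to $1$ and the shifts to $0$, so the upper limit is at most $c_q$.

(iii) Write $g=he^{H+S}$ and $\overline g=\overline he^{H+S}$, where $\overline h=\sqrt{2\pi}\sigma f_q(S)$. By \eqref{llt}, $\E\overline h\to1$ and $[\overline h]\sim\mu$.

Let $p<\infty$. Consider the unit vectors $x:=he^{S/q}/[h]$ and $\overline x:=\overline he^{S/q}/[\overline h]$ of $\cL^p(\P)$, and the unit vector $y$ of $\cL^q(\P)$ that is a positive multiple of $(S+q)_+e^{-S/q}$. Then $\overline x=y^{q-1}$, so $\E[\overline xy]=1$. By (ii), equality holds asymptotically in \eqref{holder} with $a=q$, so $\E[xy]\to1$. Thus $\|x+\overline x\|_p\to2$, and uniform convexity yields $[h-\overline h]=o(\mu)$. This is the claim in $\cL^p$. It implies
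\[
\E\big[|h-\overline h|;S>-q\big]\le[h-\overline h]\,\big(\E[e^{-S};S>-q]\big)^{1/q}\to0 .
\]
Since $\overline h$ vanishes on $\{S\le-q\}$ and both masses tend to $1$, we conclude that $\|g-\overline g\|_1=\E|h-\overline h|\to0$.

For $p=\infty$, we have $h\le\kappa\overline h$ on $\{S>-1\}$, where $\kappa:=[h]/[\overline h]\to1$. By \eqref{holder} and \eqref{llt},
\[
0\le\E[(\kappa\overline h-h)(S+1)_+]\le\kappa\,\E[\overline h(S+1)_+]-1\to0 .
\]
Hence $\E[|h-\overline h|;S>\delta-1]\to0$ for every $\delta>0$. As $\E[\overline h;S>\delta-1]\to e^{-\delta}$, it follows that $\limsup\E|h-\overline h|\le2(1-e^{-\delta})$, and $\delta$ is arbitrary. In both cases, the Gamma limit follows from \eqref{llt}.
\end{proof}

For identical marginals, the asymptotic value can be given in all cases.

\begin{corollary}\label{coriid}
Let $1<p\le\infty$, and let all marginals equal a fixed probability density $g_1\in\cL^p([0,1])$.
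\begin{enumerate}
\item[(i)] If $Y_1=0$ almost surely, then $m_p^q=e^H$.
\item[(ii)] If $Y_1$ is not supported by an arithmetic progression, then \eqref{main} holds.
\item[(iii)] Otherwise, let $Y_1\in y+d\mathbb Z$ almost surely, with $d$ maximal, and let $\Lambda_n$ give mass $d$ to each point of $ny+d\mathbb Z$. Then
\[
m_p^q\sim N\,\max_{a>0}\frac{a^q}{\int(s+a)_+^qe^{-s}\Lambda_n(ds)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $h=1$ is optimal. In the other cases, the marginals are $B$-regular for some $B$, and in case (ii) they are aperiodic.

In case (iii), the maximum is a positive, continuous, periodic function of $ny$. It thus suffices to consider subsequences along which $\Lambda_n$ converges vaguely to a lattice measure $\Lambda$. Aperiodicity entered the proof of Proposition \ref{prop2} only through Lemma \ref{lem2}, applied to the truncated system with $u=0$. Let $\Lambda'$ be the translate of $\Lambda_n$ that carries $S'$, which also converges to $\Lambda$. Formula \eqref{inversion} remains valid if $t$ is restricted to $|t|\le\pi\sigma'/d$ and $\widehat f(\theta)$ is replaced by $\int f(s)e^{-\ii\theta s}\Lambda'(ds)$. Enlarge $B$ so that $\theta_0<\pi/d$. As $d$ is maximal, $D\to\infty$ uniformly on $[\theta_0,\pi/d]$, so by \eqref{interval} the high frequencies are again negligible. Consequently, Proposition \ref{prop2}(ii) and (iii) hold with $\Lambda$ in place of Lebesgue measure, for continuous $\psi$.

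The lower bound now follows from \eqref{holder}. For the upper bound, let $f_*$ be the probability density with respect to $\Lambda$ that is proportional to $(s+a)_+^{q-1}e^{-s}$, with $a>0$ chosen so that its mean is zero. Such an $a$ exists, because the mean is positive for $a=0$ and negative for large $a$. (If $q=1$, take for $-a$ a lattice point, and give $0^0$ a suitable value in $[0,1]$.) H\"older's inequality is an equality for $f_*$, so that
\[
\|f_*(s)e^{s/q}\|_{\cL^p(\Lambda)}^q=\frac{a^q}{\int(s+a)_+^qe^{-s}\Lambda(ds)} .
\]
Cut off $f_*$ far to the right, restore the mean by reducing it slightly on the negative half-line, normalise, and interpolate smoothly. Then conclude as in Theorem \ref{thmain}(ii).
\end{proof}

\subsection{The $\cL^\infty$-case}

For $p=\infty$, the construction controls the whole distribution of the values of $g$. Let $k$ be a bounded, nonincreasing probability density on $(0,\infty)$ with bounded support. Say that $g$ has \emph{profile} $k$ if it is equimeasurable with the function $k_N(s):=Nk(Ns)$ on $(0,1)$.

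\begin{theorem}\label{thprofile}
Consider an aperiodic sequence of marginals that are $B$-regular for $p=\infty$.
\begin{enumerate}
\item[(i)] If $\int k(x)\log x\,dx>0$, then for large $n$ no $g\in\cM$ has profile $k$.
\item[(ii)] If $\int k(x)\log x\,dx<0$, then for large $n$ some $g\in\cM$ has profile $k$.
\end{enumerate}
In particular, the supremum of the volumes of those sets $A\subset[0,1]^n$ whose uniform distribution has marginals $g_1,\dots,g_n$ is asymptotic to
\[
\frac eN=\frac{e^{1-H}}{\sqrt{2\pi V}} .
\]
\end{theorem}

\begin{proof}
An arrow denotes decreasing rearrangement with respect to Lebesgue measure. We have
\[
N\,|\{S>t\}|=\sqrt{2\pi}\sigma\,\E[e^{-S};S>t].
\]
This quantity tends to $e^{-t}$ by \eqref{llt}, and is at most $Ce^{-t}$ by \eqref{conc}. Hence
\begin{equation}\label{rearr}
S^\downarrow(x/N)\to-\log x\quad\text{locally uniformly on }(0,\infty),\qquad S^\downarrow(x/N)\le\log(C/x).
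\end{equation}
If $g\in\cM$ has profile $k$, the Hardy--Littlewood inequality gives $0=\int gS\le\int k(x)S^\downarrow(x/N)\,dx$. Thus (i) follows from \eqref{rearr} and Fatou's lemma.

For (ii), we first find $g\in\cM$ that is majorised by $k_N$. Put $\gamma:=\exp(-\int k\log x\,dx)>1$. Then $\gamma^{-1}k(e^{-s}/\gamma)e^{-s}$ is a probability density with mean zero. Given $\delta>0$, approximation from below, normalisation and recentring produce a probability density $f\in C_c^\infty(\R)$ with mean zero, such that
\[
f(s)e^s\le e^\delta\gamma^{-1}k(e^{-s-\delta}/\gamma).
\]
By Proposition \ref{prop2}(iii), there is $g\in\cM$ with $g\le Nf(S)e^S+o(N)$, uniformly. Let $x_0$ and $s_0$ be the right endpoints of the supports of $k$ and $f$. By \eqref{rearr}, eventually $\min(S^\downarrow(x/N),s_0)\le\delta-\log x$ for all $x\le x_0$. As $k$ is monotone,
\[
g^\downarrow(x/N)/N\le e^\delta\gamma^{-1}k(xe^{-2\delta}/\gamma)+o(1),\qquad 0<x\le x_0 .
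\]
With $I(x):=\int_0^xk$, integration gives
\[
\int_0^{x/N}g^\downarrow\le e^{3\delta}I(x/\gamma)+o(1)\,x,\qquad 0<x\le x_0 .
\]
The ratio $I(x/\gamma)/I(x)$ is continuous and less than one on $(0,x_0]$, and it tends to $1/\gamma$ at zero. Its supremum is therefore less than one. Also $I(x)\ge x/x_0$ on this interval, by concavity. For small $\delta$ and large $n$, it follows that $\int_0^{x/N}g^\downarrow\le I(x)$ for $x\le x_0$, and the same inequality is trivial for $x>x_0$. Equivalently,
\begin{equation}\label{major}
\int(g-c)_+\le\int_0^1(k_N-c)_+\qquad\text{for all }c\in\R .
\end{equation}

To obtain the exact profile, we use an extreme point argument in the spirit of \cite{GKRS,Ry}. The functions $g\in\cM$ that satisfy \eqref{major} form a nonempty, convex, weakly compact subset of $\cL^2$. Let $g$ be an extreme point. Suppose that the open set of those $c$ for which \eqref{major} is strict has a component $(a,b)$, which necessarily lies in $(0,\sup k_N)$. Then $\{a<g<b\}$ has positive measure. Otherwise, the left side of \eqref{major} would be affine on $[a,b]$ and would agree with the convex right side at the endpoints, contradicting strictness.

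Hence $E:=\{a'\le g\le b'\}$ has positive measure for some $a<a'<b'<b$. By continuity of translations in $\cL^1$, there are $r>0$ and a set $E_0$ of positive measure and diameter less than $r$, such that the four disjoint sets
\[
E_0,\qquad E_0+re_1,\qquad E_0+re_2,\qquad E_0+re_1+re_2
\]
lie in $E$. Let $v$ equal $1,-1,-1,1$ on these sets and vanish elsewhere. All marginals of $v$ vanish. For small $t>0$, passing from $g$ to $g\pm tv$ changes the left side of \eqref{major} by at most $t$, and only for $c\in[a'-t,b'+t]$. Thus $g\pm tv$ belong to the same convex set, a contradiction. So equality holds in \eqref{major} for all $c$, and $g$ has profile $k$.

For $k=a^{-1}\one_{(0,a)}$, we have $\int k\log x\,dx=\log a-1$. Hence sets of volume $a/N$ eventually exist for every $a<e$. Conversely, $|A|\le1/m_\infty\sim e/N$ by Theorem \ref{thmain}.
\end{proof}

\subsection{Markov Weights}

Replace Lebesgue measure by a probability density of the form
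\begin{equation}\label{markov}
w(\xi)=\prod_{i=1}^{n-1}w_i(\xi_i,\xi_{i+1}),\qquad K^{-1}\le w_i\le K,
\end{equation}
and let $m_p(w)$ be the minimum of $\|g/w\|_{\cL^p(w)}$ over $g\in\cM$. The role of the product density is now played by the density of least relative entropy.

By \cite[Theorem 4.3]{CL}, the multi-marginal Schr\"odinger system on a product of probability spaces has a bounded solution whenever its kernel and its marginal densities are bounded and bounded away from zero. Applied to the measures $g_i\,d\xi_i$, the kernel $w$ and constant marginal densities, this gives bounded functions $\Psi_i$ such that
\[
\rho(\xi):=w(\xi)\prod_ig_i(\xi_i)e^{\Psi_i(\xi_i)}\in\cM .
\]
Let $X$ have density $\rho$, and let $Y_i$ be the centred version of $(\log g_i+\Psi_i)(X_i)$. Redefine
\[
H:=\int\rho\log\frac\rho w,\qquad S:=\sum_iY_i=\log\frac\rho w-H,\qquad V=\sigma^2:=\E S^2 .
\]
The quantities $N$ and $D$ are defined as before, and $\overline g:=N(S+q)_+^{q-1}/(e^q\Gamma(q))$.

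\begin{theorem}\label{thmarkov}
Let $1<p\le\infty$. Assume \eqref{markov} and $\|g_i\|_p\le K$, with $K$ independent of $n$. Assume also that $\liminf_n\min_{\theta\in\Theta}D(\theta)/n>0$ for every compact $\Theta\subset(0,\infty)$. Then
\[
m_p(w)^q\sim c_qN,
\]
and every minimiser $g$ satisfies $\|g-w\overline g\|_1\to0$.
\end{theorem}

\begin{proof}
Constants may now depend on $K$. With $h:=g/\rho$, formula \eqref{bracket} holds for the weighted norm. The proofs of the lower bound in Theorem \ref{thmain}(ii), and of the passage from (ii) to (iii), use independence only through \eqref{llt}. It therefore suffices to prove \eqref{llt} and the upper bound. We reduce both to the independent case by a form of Nummelin splitting \cite{Nu} that preserves all marginals.

Since $e^{-\Psi_i}=\int w\prod_{j\ne i}g_je^{\Psi_j}d\xi_i^c$, the oscillation of $\Psi_i$ is at most $4\log K$. Hence $\E Y_i^4$ and $\E e^{(p-1)Y_i}$ (for $p=\infty$, $\sup Y_i$) are bounded. Under $\rho$, $X$ is a Markov chain, so
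\[
\rho=\prod_ig_i(\xi_i)\prod_{i<n}r_i(\xi_i,\xi_{i+1}),
\]
where $g_ig_{i+1}r_i$ is the density of $(X_i,X_{i+1})$. The kernel $r_i(x,y)$ equals $w_i(x,y)$ times a function of $x$ and a function of $y$. Therefore $r_i(x,y)r_i(x',y')$ lies within a factor $K^4$ of $r_i(x,y')r_i(x',y)$. Integrating against $g_i(x')g_{i+1}(y')$ gives $K^{-4}\le r_i\le K^4$.

Put $\kappa:=K^{-4}/2$ and write $r_i=\kappa+(1-\kappa)r_i'$. Then $0\le r_i'\le2K^4$, and $g_ig_{i+1}r_i'$ again has marginals $g_i$ and $g_{i+1}$. Let $\zeta_1,\dots,\zeta_{n-1}$ be independent Bernoulli variables with parameter $\kappa$. Then $\rho$ is the mixture of the densities
\[
\rho_\zeta:=\prod_ig_i\prod_{i:\,\zeta_i=0}r_i'\in\cM .
\]
Cut the index set into blocks $b$ at the places where $\zeta_i=1$. Under $\rho_\zeta$, the blocks $(X_i)_{i\in b}$ are independent, and they form a system with $Y_b:=\sum_{i\in b}Y_i$. Its sum is $S$, and its variance $V_\zeta$ has mean $V$.

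Outside an event of probability $O(n^{-3/5})$, we claim that
\begin{gather*}
|V_\zeta-V|\le n^{4/5},\qquad\sum_b|b|^4\le Cn,\qquad\max_b|b|\le C\log n,\\
D_\zeta(\theta)\ge\kappa^2D(\theta)-n^{4/5}\quad\text{for }0\le\theta\le n .
\end{gather*}
Indeed, block lengths have geometric tails, which gives the third bound and $\E\sum_b|b|^4\le Cn$. Changing one $\zeta_i$ splits or merges blocks of total length $\ell$, and alters $V_\zeta$ and $\sum_b|b|^4$ by at most $C\ell^4$. By the Efron--Stein inequality, both have variance $O(n)$, and the first two bounds follow from Chebyshev's inequality. For the last one, retain in $D_\zeta$ only the blocks of length one. Each index forms such a block with probability at least $\kappa^2$. Apply the bounded differences inequality on a grid of mesh $1/n$, noting that each summand of $D$ is $C$-Lipschitz in $\theta$.

Let $\mathcal Z$ be the set of those $\zeta$ for which these four bounds hold. On $\mathcal Z$, we have $n/C\le D_\zeta(1)\le V_\zeta\le Cn$ for large $n$, and hence $V_\zeta\sim V$. Furthermore, $\E_\zeta Y_b^4\le C|b|^4$ and $\E_\zeta e^{(p-1)Y_b}\le C^{|b|}\le n^C$, while for $p=\infty$, $Y_b\le C\log n$. So every choice of one $\zeta\in\mathcal Z$ for each large $n$ yields an aperiodic sequence of $B$-regular systems, for a fixed $B$. Thus \eqref{llt} and Theorem \ref{thmain}(ii) hold uniformly over $\zeta\in\mathcal Z$.

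As $\P(\zeta\notin\mathcal Z)=o(1/\sigma)$, averaging proves \eqref{llt} under $\rho$. For $\zeta\in\mathcal Z$, choose $h_\zeta$ admissible for the block system, with $q$-th power of the norm at most $(1+o(1))c_q\sqrt{2\pi V}$. Then $g:=\E[h_\zeta\rho_\zeta\,|\,\zeta\in\mathcal Z]$ belongs to $\cM$, and
\[
h=\frac g\rho=\frac{\E[\one_{\{\zeta\in\mathcal Z\}}h_\zeta(X)\,|\,X]}{\P(\zeta\in\mathcal Z)} .
\]
Jensen's inequality gives $[h]^q\le(1+o(1))c_q\sqrt{2\pi V}$.
\end{proof}

\section{Examples}\label{sec3}

For the marginals $g_i(\xi_i)=2\xi_i$, we have $H=n(\log2-1/2)$ and $V=n/4$, and Corollary \ref{coriid}(ii) applies for every $p$. For $p=2$, the three natural quantities are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Function with marginals $2\xi_i$ & Squared $\cL^2$-norm\\
\hline
Minimiser of either sign, by \eqref{signed} & $1+n/3$\\
Minimal probability density & $(1+o(1))\,e^{-2}\sqrt{2\pi n}\,(2/\sqrt e)^n$\\
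Product density & $(4/3)^n$\\
\hline
\end{tabular}
\end{center}
As $2/\sqrt e\approx1.213$, the minimal density is exponentially far in norm from both alternatives. The largest volume of a set with these marginals is asymptotic to $e\sqrt{2/(\pi n)}\,(\sqrt e/2)^n$. By Theorem \ref{thmain}(iii), nearly optimal sets differ from $\{\prod_i\xi_i>e^{-n/2-1}\}$ by a vanishing fraction of their volume.

The condition on $D$ in Theorem \ref{thmarkov} can be checked without computing the $\Psi_i$. Suppose that the $w_i$ are uniformly Lipschitz, and that all marginals equal a non-uniform beta density in $\cL^p$. The $\Psi_i$ are then uniformly Lipschitz, while $(\log g_1)'$ is unbounded at one of the endpoints. On a fixed compact subinterval of $(0,1)$, every $Y_i$ is therefore monotone with $1\le|Y_i'|\le C$. Thus the law of $Y_i$ has a component of fixed mass with a bounded density on a range of bounded length, and the condition follows.

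\section{Probabilistic Implications}\label{sec4}

In the market model of \cite{GM,GMZ}, the weight $w$ is the investor's distribution of $n$ asset prices, and $g_i$ is the pricing density implied by the options on the $i$-th asset. The ratios $g/w$, $g\in\cM$, are the nonnegative stochastic discount factors. In particular, $m_2(w)$ is the Hansen--Jagannathan bound with positivity \cite{HJ}.

Assume that all $g_i$ are positive, and that the hypotheses of Theorem \ref{thmain}(ii) (with $w=1$) or of Theorem \ref{thmarkov} hold. An option portfolio of zero cost pays $Z=\sum_i\Phi_i(\xi_i)$, where $\Phi_i\in\cL^1(g_i)$ and $\sum_i\int\Phi_ig_i=0$. For $g\in\cM$ we have $\int g(1-Z)=1$. By H\"older's inequality, the $q$-th moment of the shortfall below the target $1$ therefore satisfies
\[
\int(1-Z)_+^q\,w\ge m_p(w)^{-q}\sim\frac1{c_qN}.
\]
On the other hand, $Z=-S/q$ is an option portfolio of zero cost. By \eqref{llt} and \eqref{constants},
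\[
\int(1+S/q)_+^q\,w=q^{-q}e^{-H}\,\E[(S+q)_+^qe^{-S}]\sim\frac1{c_qN}.
\]
This portfolio is thus asymptotically optimal. In a large market of this kind, investors with different shortfall exponents $q$ can all hold the same fund $-S$, and their preferences determine only the number $1/q$ of shares. For independent assets, the fund consists of one contract on each asset, which pays the logarithm of the ratio between the investor's density and the pricing density. For Markov weights, the contracts are given by the Schr\"odinger potentials, so that one entropy minimisation serves every $p$ for which the hypotheses hold. Weights with strong dependence, such as those generated by a pervasive common factor, are not covered by these results.

\end{document}
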